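\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Orb}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\LMO}{LMO}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\msign}{msign}

\title{Projected spectral descent and a converse to Mirsky's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

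\begin{document}
\maketitle

\begin{abstract}
A simple way to constrain a Muon-type optimizer is to evaluate a linear
minimization oracle (LMO) at the ambient gradient, take a step, and project in
the Frobenius norm. We determine the compact manifolds on which this step never
ascends. Fix any unitarily invariant norm on $\R^{m\times n}$,
$\max\{m,n\}\ge3$, that is not a multiple of the Frobenius norm. A compact
connected $C^2$ submanifold has this property if and only if it is a translate
of a connected component of the set of matrices with prescribed singular
values. This gives a converse to the nearness theorems of Fan--Hoffman and
Mirsky: these are the only such manifolds whose Frobenius projection is also
optimal in a second unitarily invariant norm. On all the others, some
least-squares objective has a minimizer to which no run with vanishing,
nonsummable steps converges. For the spectral norm, we also classify the
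compact convex sets on which the step never ascends. Finally, we show that an
arbitrarily small perturbation of projected Muon accumulates only at Bouligand
stationary points on the Stiefel manifold, the determinantal variety, and the
spectral-norm sphere.
\end{abstract}

\section{Introduction}\label{sec:intro}

\noindent Given a nonempty closed subset $C$ of a Euclidean space $\E$ and a
$C^1$ function $f:\E\to\R$, consider the problem
\begin{equation}\label{eq:problem}
  \min_{x\in C}f(x).
\end{equation}
When $C=\E$, steepest descent in a norm $\|\cdot\|$ obtains its direction from
the \emph{linear minimization oracle} (LMO) of the unit ball. For the spectral
norm, this direction is the negative matrix sign of the gradient, which is the
basis of Muon \cite{muon}. The most direct way to enforce a constraint is to
append a Euclidean projection:
\begin{equation}\label{eq:step}
  s_t\in\LMO(\nabla f(x_t)),\qquad x_{t+1}\in P_C(x_t+\alpha_ts_t).
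\end{equation}
We call \eqref{eq:step} the \emph{projected LMO step}. Up to momentum and
rescaling of the step, it is the Muon version of Hyperball \cite{hyperball} when
$C$ is a Frobenius sphere. Related normalized updates for language-model
training are studied in \cite{sso,an}.

Yang and Lai \cite[Example~3.1]{yl} showed that \eqref{eq:step} can stall at a
nonstationary point, using a circle and the $\ell_1$-norm. Their
\emph{manifold constrained steepest descent} (MCSD) therefore passes the
Riemannian gradient to the oracle. On nonsmooth sets, they confine this update
to a safe region and use projected gradient descent (PGD) elsewhere
\cite[Algorithm~3]{yl}. Other methods restrict the oracle itself to the tangent
space \cite{sso,imuon,skewon}. Each of these approaches changes the algorithm.
We keep the algorithm and ask about the constraint: \emph{for which sets $C$ is
the projected LMO step free of ascent, for every objective?}

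The question turns out to concern matrix nearness. The polar factor of a matrix
is a nearest orthogonal matrix in every unitarily invariant norm \cite{fh}, and
a truncated singular value decomposition is a nearest matrix of bounded rank in
every such norm \cite{mirsky}. The same holds for partial isometries of given
rank \cite{ac}. On such sets, the projection in \eqref{eq:step} is also a
projection in the LMO norm. The step then has the form of the anisotropic
proximal gradient method of Laude and Patrinos \cite{lp}, whose forward and
backward steps use the same geometry. Spectral preconditioners under matrix
constraints are treated from that viewpoint in \cite{oikonomidis}, and we do not
claim this sufficient condition for descent as new.

The results just mentioned verify simultaneous nearness for particular sets. A
characterization is known for vectors: Schoot Uiterkamp \cite{su}, following
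work such as \cite{tamir}, identifies bisubmodular polyhedra among compact
convex sets by the existence of simultaneous minimizers. We are not aware of a
corresponding result for matrices, for nonconvex manifolds, or under a
hypothesis involving just one arbitrary norm.

\paragraph{Contributions}
Our main result is Theorem~\ref{thm:main}. For every unitarily invariant norm
other than a multiple of the Frobenius norm, the projected LMO step is free of
first-order ascent on a compact connected $C^2$ manifold exactly when the
manifold is a translate of an orbit of $\mathrm{SO}(m)\times\mathrm{SO}(n)$. No
symmetry of the manifold is assumed. In particular, if its Frobenius projection
is optimal in one other unitarily invariant norm, then it is optimal in all of
them. The size $2\times2$ is the only exception (Example~\ref{ex:two}). On every
other compact connected manifold, including the Frobenius sphere, the method
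fails on a least-squares problem (Corollary~\ref{cor:failure}). For the spectral
norm, we remove the smoothness assumption and determine the convex hull of every
compact set on which the step never ascends (Theorem~\ref{thm:convex}). Lastly,
for differentiable norms, simultaneous nearness implies that \eqref{eq:step}
with backtracking accumulates only at Bouligand stationary points
(Theorem~\ref{thm:bstat}). For differentiable invariant norms, this covers all
three closed sets of \cite[Section~5]{yl} without a safe region, a fallback, or
a tangent projection (Section~\ref{sec:examples}).

\section{Preliminaries}\label{sec:prelim}

We collect the facts that we need about height functions, unitarily invariant
norms, and LMOs.

\paragraph{Notation}
The space $\E$ has inner product $\ip{\cdot}{\cdot}$, which is the Frobenius
product for matrices. The LMO norm is $\|\cdot\|$ and its dual is $\|\cdot\|_*$.
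The set-valued projection $P_C$ is always Euclidean, whereas
\[
  \dist(z,C):=\min_{x\in C}\|z-x\|
\]
is always measured in the LMO norm. The spectral, nuclear, and Frobenius norms
are $\|\cdot\|_{2\to2}$, $\|\cdot\|_{\rm nuc}$, and $\|\cdot\|_F$. The tangent
cone $T_C(x)$ consists of the limits of $(x_j-x)/\tau_j$ with $x_j\in C$ and
$\tau_j\downarrow0$. A point $x\in C$ is \emph{Bouligand stationary}
(B-stationary) for \eqref{eq:problem} if $\ip{\nabla f(x)}{v}\ge0$ for all
$v\in T_C(x)$.

\subsection{Embedded manifolds}\label{subsec:manifolds}

Let $\M\subset\E$ be a compact $C^2$ embedded manifold without boundary, with
tangent spaces $T_x\M$ and normal spaces $N_x\M$. Near $\M$, the projection
$P_\M$ is single-valued and $C^1$, and $DP_\M(x)=P_{T_x\M}$ for $x\in\M$
\cite[Lemma~4]{am}. Moreover, $P_\M(x+\alpha s)=x$ for all small $\alpha>0$ if
and only if $s\in N_x\M$.

A point $x$ is critical for the height function $\ip{G}{\cdot}$ on $\M$ if and
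only if $G\in N_x\M$. The Hessian at $x$ is then
$\mathcal H=\ip{G}{\mathrm{II}_x(\cdot,\cdot)}$, where $\mathrm{II}$ is the
second fundamental form. We use two standard facts.
\begin{enumerate}
\item[(H1)] For almost every $G$, all critical points of $\ip{G}{\cdot}$ are
nondegenerate. This is Sard's theorem for the $C^1$ map $(x,G)\mapsto G$ on the
normal bundle, whose dimension equals $\dim\E$.
\item[(H2)] If $x$ is a nondegenerate critical point for $G$, then every $G'$
near $G$ has a unique critical point $\xi(G')$ near $x$. The map $\xi$ is $C^1$,
and $D\xi(G)=-\mathcal H^{-1}P_{T_x\M}$ maps onto $T_x\M$. This is the implicit
function theorem.
\end{enumerate}

\subsection{Unitarily invariant norms and orbits}\label{subsec:orbits}

Whenever $\E=\R^{m\times n}$, we assume $m\ge n\ge2$. This loses nothing, since
we may transpose and since all unitarily invariant norms are proportional when
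$n=1$. For $a\in\R^n$, let $\Diag(a)$ be the $m\times n$ matrix with diagonal
$a$. A unitarily invariant norm has the form $\|X\|=\Phi(\sigma(X))$, where
$\sigma(X)$ lists the singular values in nonincreasing order and $\Phi$ is a
\emph{symmetric gauge}, that is, a norm on $\R^n$ invariant under signed
permutations.

Set $\K:=\mathrm{SO}(m)\times\mathrm{SO}(n)$, and denote the columns of
$(U,V)\in\K$ by $u_i$ and $v_k$. The \emph{orbit} of $Y$ is
\[
  \Orb(Y):=\{UYV^\top:(U,V)\in\K\}.
\]
It is a compact connected real-analytic embedded manifold. Let $\lambda(X)$ be
$\sigma(X)$, with the last entry negated if $m=n$ and $\det X<0$. Every $X$ can
be written as $U\Diag(\lambda(X))V^\top$ with $(U,V)\in\K$, so
$\Orb(Y)=\{X:\lambda(X)=\lambda(Y)\}$. Thus the orbits are the connected
components of the sets with prescribed singular values. They include
$\mathrm{SO}(n)$ and the Stiefel manifold $\mathrm{St}(m,n)$ for $m>n$. The map
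\begin{equation}\label{eq:svdmap}
  \K\times\R^n\to\R^{m\times n},\qquad (U,V,a)\mapsto U\Diag(a)V^\top,
\end{equation}
is a submersion wherever $|a_1|,\ldots,|a_n|$ are distinct and positive.

Mirsky's inequality \cite{mirsky} states that
$\Phi(\sigma(Z)-\sigma(X))\le\|Z-X\|$. It has the signed version
\begin{equation}\label{eq:mirsky}
  \Phi(\lambda(Z)-\lambda(X))\le\|Z-X\|.
\end{equation}
Indeed, the two left sides agree unless $m=n$ and $\det Z\det X<0$. In that
case, split the segment $[X,Z]$ at a singular matrix and add the inequalities
for the two pieces. For the Frobenius norm, \eqref{eq:mirsky} gives
\begin{equation}\label{eq:support}
  \max_{X\in\Orb(Y)}\ip{G}{X}=\ip{\lambda(G)}{\lambda(Y)}.
\end{equation}

\subsection{Linear minimization oracles}\label{subsec:lmo}

For any norm on $\E$, define
\[
  \LMO(g):=\operatorname*{argmin}_{\|s\|\le1}\ip{g}{s}=-\partial\|\cdot\|_*(g).
\]
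This map has a closed graph and nonempty compact convex values. If
$G=U_r\Sigma_rV_r^\top$ is a compact SVD, we write $\msign(G):=U_rV_r^\top$,
with $\msign(0):=0$. For the spectral norm, $-\msign(G)\in\LMO(G)$, and this is
the only element when $G$ has full rank.

We call a subspace $L\subset\E$ \emph{contractive} if its orthogonal projector
satisfies $\|P_Lz\|\le\|z\|$ for all $z$. The equivalence of (i) and (iv) below
is a simple instance of the Lumer--Phillips criterion \cite{lumer}.

\begin{lemma}[Contractive subspaces]\label{lem:contractive}
For a subspace $L\subset\E$, the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] $L$ is contractive for $\|\cdot\|$;
\item[\textup{(ii)}] $L$ is contractive for $\|\cdot\|_*$;
\item[\textup{(iii)}] $\LMO(g)\cap L\ne\emptyset$ for every $g\in L$;
\item[\textup{(iv)}] for every $g\in\E$, some $s\in\LMO(g)$ satisfies
$\ip{g}{P_{L^\perp}s}\le0$.
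\end{enumerate}
Intersections and limits of contractive subspaces are contractive.
\end{lemma}

\begin{proof}
Since $P_L$ is self-adjoint, (i) and (ii) are equivalent. Assume (i) and let
$s\in\LMO(g)$. If $g\in L$, then $P_Ls\in\LMO(g)$, which gives (iii). For any
$g$, we have $\ip{g}{s-P_Ls}\le-\|g\|_*+\|g\|_*\|P_Ls\|\le0$, which gives (iv).

For the converses, let $a\in L$ and $b\in L^\perp$. Under (iii), choose
$s\in\LMO(a)\cap L$. Then $\|a+b\|_*\ge-\ip{a+b}{s}=\|a\|_*$, so (ii) holds.
Under (iv), for each $t\in(0,1)$ there is $s\in\LMO(a+tb)$ with $\ip{b}{s}\le0$.
Hence
\[
  \|a+b\|_*\ge-\ip{a+b}{s}=\|a+tb\|_*-(1-t)\ip{b}{s}\ge\|a+tb\|_*,
\]
and $t\downarrow0$ gives (ii). The claim about limits is immediate. The claim
about intersections follows from $(P_LP_{L'})^k\to P_{L\cap L'}$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

This section identifies a property of $C$ that excludes ascent in
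\eqref{eq:step} and states the method with a line search. On a manifold,
\begin{equation}\label{eq:slope}
  \frac{d}{d\alpha}\Big|_{\alpha=0}f(P_\M(x+\alpha s))
  =\ip{\nabla f(x)}{P_{T_x\M}s},
\end{equation}
and this slope can be positive for $s\in\LMO(\nabla f(x))$.

\begin{example}[Ascent on a Frobenius sphere]\label{ex:ascent}
Let $n=2$, let $\M=\{X:\|X\|_F^2=5\}$, and use the spectral norm. Take
$x=\Diag(2,1)$ and $\nabla f(x)=\Diag(3,1)$. The only LMO output is
$s=-\Diag(1,1)$, and $P_{T_x\M}s=\Diag(1,-2)/5$. The slope \eqref{eq:slope}
equals $1/5$.
\end{example}

\begin{definition}[Compatible set]\label{def:compatible}
A nonempty closed set $C\subset\E$ is \emph{compatible} with $\|\cdot\|$ if
$\|z-y\|=\dist(z,C)$ for all $z\in\E$ and all $y\in P_C(z)$.
\end{definition}

It suffices to find one such $y$ for each $z$. Indeed, any $y\in P_C(z)$ is the
unique Euclidean projection of $y+t(z-y)$ for $0<t<1$, and we may let
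$t\uparrow1$.

\begin{proposition}[Descent on compatible sets]\label{prop:descent}
Let $C$ be compatible with $\|\cdot\|$. If $x\in C$, $s\in\LMO(g)$, $\alpha>0$,
and $y\in P_C(x+\alpha s)$, then $\|y-x\|\le2\alpha$ and
\begin{equation}\label{eq:descent}
  \ip{g}{y-x}\le-\|g\|_*\,\Gamma(x,s,\alpha)\le0,
  \qquad\text{where }\Gamma(x,s,\alpha):=\alpha-\dist(x+\alpha s,C).
\end{equation}
\end{proposition}

\begin{proof}
With $z:=x+\alpha s$, we have $\|y-z\|=\dist(z,C)\le\|z-x\|\le\alpha$. This
bounds $\|y-x\|$, and
$\ip{g}{y-x}=\ip{g}{y-z}-\alpha\|g\|_*\le\|g\|_*(\dist(z,C)-\alpha)$.
\end{proof}

The estimate \eqref{eq:descent} allows us to use the Armijo rule of PGD. For the
Euclidean norm, Algorithm~\ref{alg:plmo} is PGD with a normalized gradient.

\begin{algorithm}[!ht]
\caption{Projected LMO method with backtracking}\label{alg:plmo}
\begin{algorithmic}[1]
\REQUIRE $x_0\in C$, a norm $\|\cdot\|$, $\bar\alpha>0$, and
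$\beta,\kappa\in(0,1)$.
\FOR{$t=0,1,2,\ldots$}
\STATE If $x_t$ is B-stationary, return $x_t$.
\STATE Set $g_t=\nabla f(x_t)$ and choose $s_t\in\LMO(g_t)$.
\STATE For $\alpha=\bar\alpha,\bar\alpha\beta,\bar\alpha\beta^2,\ldots$, choose
$y\in P_C(x_t+\alpha s_t)$, until $f(y)\le f(x_t)+\kappa\ip{g_t}{y-x_t}$.
\STATE Set $x_{t+1}=y$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Descent and convergence analysis}\label{sec:analysis}

We first classify the compact manifolds on which the projected LMO step never
ascends. We then treat nonsmooth compact sets under the spectral norm, and
finish with the convergence of Algorithm~\ref{alg:plmo}.

\subsection{Descent on compact manifolds}\label{subsec:smooth}

By \eqref{eq:slope} and Lemma~\ref{lem:contractive}, ascent is absent exactly
when every normal space is contractive. We exploit this in two stages. First, a
contractive subspace containing a suitable matrix must contain each rank-one
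term of its SVD. Second, a manifold that is normal to all these terms solves an
overdetermined differential system, whose only solutions are translated orbits.

For the first stage, a general norm may be nonsmooth and may agree with the
Euclidean norm on a large set of directions. The next lemma shows that suitable
vectors nevertheless exist.

\begin{lemma}[Vectors in no proper contractive subspace]\label{lem:gauge}
Let $\Phi$ be a symmetric gauge on $\R^n$ that is not a multiple of
$\|\cdot\|_2$. Let $\Lambda$ be the set of vectors that belong to no proper
subspace contractive for $\Phi$. Then $\Lambda$ is nonempty, open, and invariant
under signed permutations. If $a\in\Lambda$, then $|a_1|,\ldots,|a_n|$ are
distinct and positive.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:contractive}, each $x$ lies in a smallest contractive subspace
$L(x)$. Since Grassmannians are compact and limits of contractive subspaces are
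contractive, the sets $\{x:\dim L(x)\le k\}$ are closed. In particular,
$\Lambda$ is open. Signed permutations preserve contractivity, so they preserve
$\Lambda$. The projector onto any of the hyperplanes $x_i=0$ and $x_i=\pm x_j$
is the average of the identity and a signed permutation. These hyperplanes are
therefore contractive, which proves the last assertion.

We prove $\Lambda\ne\emptyset$ by induction on $n\ge2$. Let
$H:=\{x:x_n=0\}$, identified with $\R^{n-1}$.

\emph{Case 1: $\Phi|_H$ is a multiple of the Euclidean norm.} This includes
$n=2$. Rescale so that $\Phi=\|\cdot\|_2$ on every coordinate hyperplane. These
hyperplanes are contractive, so the dual norm $\Phi_*$ also equals $\|\cdot\|_2$
on them. Since $\Phi\ne\|\cdot\|_2$ and $\Phi(y)\Phi_*(y)\ge\|y\|_2^2$, one of
$\Phi$ and $\Phi_*$ exceeds $1$ somewhere on the Euclidean unit sphere
$\mathbb S$. Call it $\Psi$.

Choose $x$ for which $\dim L(x)$ is largest, and let $Q$ be any closed orthant.
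The function $\Psi$ equals $1$ on $\mathbb S\cap\partial Q$ and, by symmetry,
exceeds $1$ somewhere on $\mathbb S\cap Q$. Hence, for small $\delta>0$, a
maximizer $y$ of $\Psi+\delta\ip{x}{\cdot}$ on $\mathbb S\cap Q$ lies in the
interior of $Q$. Lemma~\ref{lem:contractive} provides
$w\in\partial\Psi(y)\cap L(y)$. We have $\ip{w}{\cdot}\le\Psi$, with equality at
$y$. Thus $y$ locally maximizes $\ip{w+\delta x}{\cdot}$ on $\mathbb S$, and so
$w+\delta x\in\R y$. It follows that $x\in L(y)$, and hence
$L(x)\subset L(y)$. By maximality, $L(x)=L(y)\ni y$.

We have shown that $L(x)$ meets the interior of every orthant. A hyperplane
$\nu^\perp$ misses the interior of any orthant containing $\nu$. Therefore
$L(x)=\R^n$.

\emph{Case 2: $\Phi|_H$ is not a multiple of the Euclidean norm.} Then $n\ge3$.
A contractive subspace contained in $H$ is also contractive for $\Phi|_H$, so
induction gives $a\in H$ with $L(a)=H$. Suppose that $\Lambda=\emptyset$. For
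small $|t|$, the space $L(a+te_n)$ then has dimension exactly $n-1$, and it is
the only contractive hyperplane through $a+te_n$. Compactness and this
uniqueness imply that it depends continuously on $t$. Thus, for small $|t|$,
\[
  L(a+te_n)=\{(z,\ip{b(t)}{z}):z\in\R^{n-1}\},\qquad \ip{b(t)}{a}=t,
\]
where $b$ is continuous and $b(0)=0$. The second identity shows that $b$ is
injective.

Let $R$ be the quarter turn in a coordinate plane $(i,j)$ of $\R^{n-1}$. It is a
signed permutation, so the graph of $\ip{Rb(t)}{\cdot}$ is contractive. This
graph contains $a+\tau(t)e_n$, where $\tau(t):=\ip{Rb(t)}{a}$. Uniqueness gives
\[
  Rb(t)=b(\tau(t))\qquad\text{for small }|t|.
\]
Since $R^4=I$ and $b$ is injective, the fourth iterate of $\tau$ is the identity
near $0$. Hence $\tau$ is continuous and injective there, and thus strictly
monotone. Consequently $\tau\circ\tau$ is an increasing involution near $0$,
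which must be the identity. This yields $R^2b(t)=b(t)$, that is,
$b_i(t)=b_j(t)=0$. As $i$ and $j$ were arbitrary, $b$ vanishes near $0$,
contradicting $\ip{b(t)}{a}=t$.
\end{proof}

The second stage is a local rigidity statement for maps defined on pairs of
frames. It is in the spirit of Gleason's theorem on frame functions
\cite{gleason}, which also fails in dimension two, but the proof uses only
Cartan's lemma. That lemma says that if $\theta_1,\ldots,\theta_r$ are pointwise
independent $1$-forms and $\sum_i\theta_i\wedge\eta_i=0$, then
$\eta_i=\sum_jh_{ij}\theta_j$ with $h_{ij}=h_{ji}$.

\begin{lemma}[Frame rigidity]\label{lem:frames}
Let $m\ge3$, let $\mathcal U\subset\K$ be open and connected, and let
$X:\mathcal U\to\R^{m\times n}$ be a $C^1$ map such that
\begin{equation}\label{eq:pfaff}
  u_k^\top(dX)\,v_k=0,\qquad k=1,\ldots,n.
\end{equation}
Then there are $X_0\in\R^{m\times n}$ and $c\in\R^n$ such that
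\begin{equation}\label{eq:solution}
  X(U,V)=X_0+U\Diag(c)V^\top\qquad\text{on }\mathcal U.
\end{equation}
\end{lemma}

\begin{proof}
In Steps 1--3, we assume that $X$ is $C^\infty$. Introduce the matrices of
$1$-forms
\[
  A:=U^\top dU,\qquad B:=V^\top dV,\qquad \omega:=U^\top(dX)V.
\]
The matrices $A$ and $B$ are skew-symmetric, and their entries above the
diagonal form a coframe on $\K$. Differentiation gives
\begin{equation}\label{eq:structure}
  dA=-A\wedge A,\qquad dB=-B\wedge B,\qquad
  d\omega=-A\wedge\omega-\omega\wedge B.
\end{equation}
The hypothesis is $\omega_{kk}=0$. We use the index ranges $i\le m$,
$j,k,l\le n$, and $n<\mu,\nu\le m$.

\emph{Step 1: Diagonal entries.} The $(k,k)$ entry of the last equation in
\eqref{eq:structure} is
\[
  \sum_{i\ne k}A_{ki}\wedge\omega_{ik}+\sum_{j\ne k}B_{kj}\wedge\omega_{kj}=0.
\]
By Cartan's lemma, the forms $\omega_{ik}$ and $\omega_{kj}$ are combinations of
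the forms $A_{ki}$ and $B_{kj}$, with a symmetric coefficient matrix. Applying
this for both $k$ and $j$ shows that $\omega_{jk}$ involves only $A_{jk}$ and
$B_{jk}$. The symmetry of the coefficients then gives
\[
  \omega_{jk}=p_{jk}A_{jk}-p_{kj}B_{jk}\quad(j\ne k),\qquad
  \omega_{\mu k}=\sum_\nu r^k_{\mu\nu}A_{\nu k},
\]
for smooth functions $p_{jk}$ and $r^k_{\mu\nu}$.

\emph{Step 2: Off-diagonal entries.} For $j\ne k$, the $(j,k)$ entry of the same
equation becomes
\[
  dp_{jk}\wedge A_{jk}-dp_{kj}\wedge B_{jk}
  =\sum_{i\ne j,k}A_{ji}\wedge(p_{jk}A_{ik}-\omega_{ik})
   -\sum_{l\ne j,k}(p_{kj}B_{jl}+\omega_{jl})\wedge B_{lk}.
\]
Expand both sides in the coframe. Every monomial on the left contains $A_{jk}$
or $B_{jk}$, and none on the right does. Hence the right side vanishes. Its
coefficients of $A_{jl}\wedge A_{lk}$ and $A_{j\mu}\wedge A_{\nu k}$ give
\[
  p_{jk}=p_{lk},\qquad r^k_{\mu\nu}=p_{jk}\delta_{\mu\nu}.
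\]
Thus $c_k:=p_{jk}$ does not depend on $j\ne k$, and $\omega=AD-DB$ with
$D:=\Diag(c)$.

\emph{Step 3: The function $c$ is constant.} Substituting $\omega=AD-DB$ into
\eqref{eq:structure} gives $A\wedge dD+dD\wedge B=0$. In entries,
\[
  dc_k\wedge A_{jk}=dc_j\wedge B_{jk}\quad(j\ne k),\qquad
  dc_k\wedge A_{\mu k}=0.
\]
So $dc_k$ lies in the span of $A_{jk},B_{jk}$ for each $j\ne k$, and in the span
of $A_{\mu k}$ for each $\mu$. There are $m-1\ge2$ such spans, and any two
intersect trivially. Therefore $dc=0$. Now
$d(UDV^\top)=U(AD-DB)V^\top=dX$, which proves \eqref{eq:solution}.

\emph{Step 4: Regularization.} Let $X$ be $C^1$, and let $\rho_\varepsilon$ be
smooth probability densities for the Haar measure on $\K$ whose supports shrink
to the identity. On any connected open set with compact closure in $\mathcal U$,
and for small $\varepsilon$, the maps
\[
  X_\varepsilon(U,V):=\int_\K\rho_\varepsilon(U',V')\,
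  U'^\top X(U'U,V'V)\,V'\,dU'\,dV'
\]
are smooth and satisfy \eqref{eq:pfaff}. They converge uniformly to $X$. The
maps of the form \eqref{eq:solution} constitute a finite-dimensional vector
space, so $X$ has this form locally. Such maps are real-analytic on the
connected group $\K$. Hence the local representations agree, and
\eqref{eq:solution} holds on $\mathcal U$.
\end{proof}

We can now prove the classification.

\begin{theorem}[Descent characterizes orbits]\label{thm:main}
Let $m\ge3$, and let $\|\cdot\|$ be a unitarily invariant norm on
$\R^{m\times n}$ that is not a multiple of $\|\cdot\|_F$. For a nonempty compact
connected $C^2$ embedded manifold $\M\subset\R^{m\times n}$ without boundary,
the following are equivalent:
\begin{enumerate}
\item[\textup{(i)}] \textup{(No first-order ascent.)} For all $x\in\M$ and
$g\in\R^{m\times n}$, some $s\in\LMO(g)$ satisfies $\ip{g}{P_{T_x\M}s}\le0$.
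\item[\textup{(ii)}] \textup{(Stationary points are fixed.)} For all $x\in\M$
and $g\in N_x\M$, some $s\in\LMO(g)$ satisfies $P_\M(x+\alpha s)=x$ for all
small $\alpha>0$.
\item[\textup{(iii)}] $\M$ is compatible with $\|\cdot\|$.
\item[\textup{(iv)}] $\M$ is compatible with every unitarily invariant norm.
\item[\textup{(v)}] $\M=X_0+\Orb(Y)$ for some $X_0,Y\in\R^{m\times n}$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $Z=U\Diag(\lambda(Z))V^\top$ with $(U,V)\in\K$, then \eqref{eq:mirsky} shows
that $U\Diag(\lambda(Y))V^\top$ is a nearest point to $Z$ in $\Orb(Y)$ for every
unitarily invariant norm. Compatibility is invariant under translation, so (v)
implies (iv), which implies (iii). Proposition~\ref{prop:descent} and
\eqref{eq:slope} show that (iii) implies (i). By Lemma~\ref{lem:contractive},
each of (i) and (ii) is equivalent to contractivity of all the spaces $N_x\M$.
We assume this contractivity and prove (v). A point is a translate of
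$\Orb(0)$, so we may suppose that $\dim\M\ge1$.

Let $\Lambda$ be given by Lemma~\ref{lem:gauge} for the gauge $\Phi$ of
$\|\cdot\|$. The set $\mathcal G:=\{G:\sigma(G)\in\Lambda\}$ is nonempty, open,
and $\K$-invariant. Call a point of a manifold \emph{regular} if it is a
nondegenerate critical point of $\ip{G}{\cdot}$ for some $G\in\mathcal G$. By
(H1) and compactness, $\M$ has a regular point. The same is true of a translated
orbit, and then all its points are regular by homogeneity.

\emph{Step 1: Normal spaces contain the rank-one terms.} For $x\in\M$,
$a\in\Lambda$, and $(U,V)\in\K$, we claim that
\begin{equation}\label{eq:split}
  U\Diag(a)V^\top\in N_x\M\quad\Longrightarrow\quad
  u_kv_k^\top\in N_x\M\quad(k=1,\ldots,n).
\end{equation}
The projector onto the diagonal matrices is an average of simultaneous sign
changes of rows and columns. Hence $F:=U\Diag(\R^n)V^\top$ is contractive, and
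so is $F\cap N_x\M$. Under the identification of $F$ with $\R^n$, this
intersection is a subspace that is contractive for $\Phi$ and contains $a$. It
therefore equals $F$, which proves \eqref{eq:split}.

\emph{Step 2: Near a regular point, $\M$ is a translated orbit.} Let $x$ be a
nondegenerate critical point for $G=U_0\Diag(a)V_0^\top$, where $a\in\Lambda$
and $(U_0,V_0)\in\K$. With $\xi$ as in (H2), define
\[
  X(U,V):=\xi(U\Diag(a)V^\top)
\]
on a small connected neighborhood $\mathcal U$ of $(U_0,V_0)$. By
\eqref{eq:split}, each $u_kv_k^\top$ is normal to $\M$ at $X(U,V)$. Since $dX$
takes tangent values, \eqref{eq:pfaff} holds. Lemma~\ref{lem:frames} gives
$X(U,V)=X_0+UYV^\top$ for some $X_0$ and $Y$.

The point $X(U,V)$ is also critical for $U\Diag(a')V^\top$, for every
$a'\in\R^n$. By the uniqueness in (H2),
\[
  X(U,V)=\xi(U\Diag(a')V^\top)\qquad\text{for }(U,V,a')\text{ near }(U_0,V_0,a).
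\]
Both $\xi$ and \eqref{eq:svdmap} are submersions there. After shrinking
$\mathcal U$, it follows that $X:\mathcal U\to\M$ is a submersion. It is also a
submersion into $X_0+\Orb(Y)$. Hence $X(\mathcal U)$ is relatively open in both
manifolds, and they coincide near $x$.

\emph{Step 3: Continuation.} Let $\Orb'$ be the translated orbit obtained in
Step~2 at one regular point. Let $W\subset\M$ be the set of points near which
$\M$ and $\Orb'$ coincide. It is nonempty and open in $\M$. Take $x$ in its
closure. Then $x\in\Orb'$. Since both manifolds are $C^2$, their tangent spaces
and second fundamental forms agree at $x$ by continuity. The point $x$ is
regular for $\Orb'$, so it is regular for $\M$.

By Step~2, $\M$ coincides near $x$ with a translated orbit $\Orb''$. Thus
$\Orb'$ and $\Orb''$ coincide near some point of $W$. Being compact connected
real-analytic embedded manifolds, they are equal, and so $x\in W$. Connectedness
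gives $W=\M$. Finally, $\M$ is open and closed in the connected set $\Orb'$, so
$\M=\Orb'$.
\end{proof}

When these conditions fail, diminishing step sizes do not repair the method.

\begin{corollary}[Failure on a least-squares problem]\label{cor:failure}
In the setting of Theorem~\ref{thm:main}, suppose that $\M$ is not a translated
orbit. Then there is a matrix $Z$ such that $f(x)=\frac12\|x-Z\|_F^2$ has a
unique minimizer $x_*$ on $\M$, and no sequence generated by \eqref{eq:step}
with $C=\M$, $0<\alpha_t\to0$, and $\sum_t\alpha_t=\infty$ converges to $x_*$.
In particular, $\limsup_tf(x_t)>\min_\M f$ for every initial point and every
choice of LMO outputs.
\end{corollary}

\begin{proof}
Since (ii) fails, there are $x_*\in\M$ and $g\in N_{x_*}\M$ with
$\LMO(g)\cap N_{x_*}\M=\emptyset$. Scale $g$ by a positive factor so that
$Z:=x_*-g$ has the unique projection $x_*$. Then $\nabla f(x_*)=g$. Separating
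the compact convex set $\LMO(g)$ from $N_{x_*}\M$ gives $v\in T_{x_*}\M$ with
$\ip{v}{s}\ge3$ for all $s\in\LMO(g)$.

Suppose that $x_t\to x_*$. The LMO has a closed graph and uniformly bounded
values, so $\ip{v}{s_t}\ge2$ for large $t$. Since $P_\M$ is $C^1$ near $x_*$,
\[
  \ip{v}{x_{t+1}-x_t}=\alpha_t\bigl(\ip{v}{s_t}+o(1)\bigr)\ge\alpha_t
\]
for large $t$. Summing contradicts the boundedness of $\M$. The last assertion
follows from compactness and the uniqueness of the minimizer.
\end{proof}

\begin{remark}[Momentum]
The proof uses only that the oracle inputs tend to $\nabla f(x_*)$ whenever
$x_t\to x_*$. It therefore also applies when the input is an exponential moving
average of gradients with a fixed parameter.
\end{remark}

\subsection{Descent on nonsmooth compact sets}\label{subsec:convex}

We next specialize to the spectral norm and allow any compact set. The answer
involves convex hulls of orbits, known as \emph{orbitopes} \cite{orbitopes}. It
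is a matrix counterpart of the characterization in \cite{su}. Up to translation,
only a family with at most $n+1$ parameters remains.

\begin{theorem}[Projected Muon on compact sets]\label{thm:convex}
Let $m\ge3$, and let $C\subset\R^{m\times n}$ be nonempty and compact. Consider
the following statements:
\begin{enumerate}
\item[\textup{(i)}] $C$ is compatible with the spectral norm.
\item[\textup{(ii)}] For all $x\in C$, $G\in\R^{m\times n}$, and $\alpha>0$,
some $y\in P_C(x-\alpha\msign(G))$ satisfies $\ip{G}{y-x}\le0$.
\item[\textup{(iii)}] $\conv C=X_0+\conv(\Orb(Y)\cup\Orb(Y'))$ for some
$X_0,Y,Y'$, where $\sigma_k(Y)=\sigma_k(Y')$ for $k<n$, and $Y=Y'$ if $m>n$.
\end{enumerate}
Then \textup{(i)} implies \textup{(ii)}, and \textup{(ii)} implies
\textup{(iii)}. If $C$ is convex, all three are equivalent.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:descent} shows that (i) implies (ii). Let
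$h(G):=\max_{x\in C}\ip{G}{x}$. For an SVD $G=\sum_k\sigma_ku_kv_k^\top$, put
$S_k:=\sum_{j\le k}u_jv_j^\top$ and $\sigma_{n+1}:=0$. The other implications
pass through the identity
\begin{equation}\label{eq:layer}
  h(G)=\sum_{k=1}^n(\sigma_k-\sigma_{k+1})\,h(S_k)\qquad\text{for all }G.
\end{equation}

\emph{Step 1: \textup{(ii)} implies \eqref{eq:layer}.} Let $S:=\msign(G)$, and
let $x$ maximize $\ip{G}{\cdot}$ on $C$. Applying (ii) to $-G$ gives points
$y_\alpha\in P_C(x+\alpha S)$ that also maximize $\ip{G}{\cdot}$. Each
$y_\alpha$ maximizes $\ip{S}{\cdot}-\|\cdot-x\|_F^2/(2\alpha)$ on $C$. A cluster
point as $\alpha\to\infty$ therefore maximizes both $\ip{G}{\cdot}$ and
$\ip{S}{\cdot}$. Thus
\[
  h(G+t\msign(G))=h(G)+t\,h(\msign(G))\qquad(t\ge0).
\]
If $G$ has rank $r\ge1$, then $G':=G-\sigma_rS_r$ has smaller rank, and
$\msign(G'+\varepsilon S_r)=S_r$ for $\varepsilon>0$. Apply the last identity to
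$G'+\varepsilon S_r$ with $t=\sigma_r-\varepsilon$, and let
$\varepsilon\downarrow0$. We obtain $h(G)=h(G')+\sigma_rh(S_r)$, and
\eqref{eq:layer} follows by induction on the rank.

\emph{Step 2: The form of $h$.} For $(U,V)\in\K$, define the continuous
functions $\theta_k(U,V):=h(S_k)-h(S_{k-1})$, where $S_0:=0$. By
\eqref{eq:layer},
\begin{equation}\label{eq:linear}
  h(U\Diag(a)V^\top)=\sum_ka_k\theta_k(U,V)\qquad(a_1\ge\cdots\ge a_n\ge0).
\end{equation}
With $\rho_\varepsilon$ as in Lemma~\ref{lem:frames}, set
$h^\varepsilon(G):=\int_\K\rho_\varepsilon(U',V')h(U'GV'^\top)\,dU'\,dV'$. This
function is convex. It satisfies \eqref{eq:linear} with smooth coefficients
$\theta_k^\varepsilon$ that converge uniformly to $\theta_k$.

Fix $a_1>\cdots>a_n>0$. Since \eqref{eq:svdmap} is a submersion, $h^\varepsilon$
is smooth near every point $U\Diag(a)V^\top$. Its Hessian there is positive
semidefinite, and by \eqref{eq:linear} its quadratic form vanishes at
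$u_kv_k^\top$. Hence $u_kv_k^\top$ lies in the kernel of the Hessian. This says
that
\[
  X(U,V):=\nabla h^\varepsilon(U\Diag(a)V^\top)
\]
satisfies \eqref{eq:pfaff} on $\K$. Lemma~\ref{lem:frames} now gives
$\theta_k^\varepsilon=u_k^\top Xv_k=u_k^\top X_0^\varepsilon v_k+c_k^\varepsilon$
for some $X_0^\varepsilon$ and $c^\varepsilon$. Tuples of functions of this form
constitute a finite-dimensional space, so the limit
$(\theta_1,\ldots,\theta_n)$ has the same form. Therefore
\begin{equation}\label{eq:h}
  h(G)=\ip{X_0}{G}+\ip{c}{\lambda(G)}
\end{equation}
for some $X_0$ and $c$. This holds for all $G$ if $m>n$, and for $\det G\ge0$ if
$m=n$.

If $m>n$, set $c':=c$. If $m=n$, apply the same argument to $G\mapsto h(GJ)$,
where $J$ is a reflection. It gives \eqref{eq:h} on $\{\det G\le0\}$ with
another pair $(X_0',c')$. Comparing the two formulas at $\pm uv^\top$ gives
$X_0'=X_0$. Comparing them at all singular matrices then gives $c_k'=c_k$ for
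$k<n$.

\emph{Step 3: Proof of \textup{(iii)}.} The set $C_0:=\conv C-X_0$ has the
$\K$-invariant support function $h_0:=h-\ip{X_0}{\cdot}$, so it is
$\K$-invariant. Put $Y:=\Diag(c)$ and $Y':=\Diag(c')$. Let
$G=U\Diag(\lambda(G))V^\top$, with $(U,V)\in\K$, have distinct positive singular
values. Then $h_0$ is differentiable at $G$, with gradient $UYV^\top$ if
$\lambda_n(G)>0$ and $UY'V^\top$ if $\lambda_n(G)<0$. This gradient is the
unique maximizer of $\ip{G}{\cdot}$ on $C_0$. Such matrices $G$ are dense, so
$C_0=\conv(\Orb(Y)\cup\Orb(Y'))$. Uniqueness of the maximizer and
\eqref{eq:support} give $\lambda(Y)=c$ and $\lambda(Y')=c'$. This proves (iii).

\emph{Step 4: \textup{(iii)} implies \textup{(i)} for convex $C$.} By
\eqref{eq:support},
\[
  h(G)=\ip{X_0}{G}+\sum_{k<n}\sigma_k(Y)\sigma_k(G)
  +\max\{\lambda_n(Y)\lambda_n(G),\,\lambda_n(Y')\lambda_n(G)\}.
\]
For fixed singular vectors this is linear in $\sigma(G)$, so \eqref{eq:layer}
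holds. Take $z\notin C$, $y=P_C(z)$, and $G:=z-y$. Convexity gives
$\ip{G}{y}=h(G)$. By \eqref{eq:layer}, it follows that $\ip{S_k}{y}=h(S_k)$
whenever $\sigma_k>\sigma_{k+1}$. For the smallest such $k$ and every $x\in C$,
\[
  k\|z-x\|_{2\to2}\ge\ip{S_k}{z-x}\ge\ip{S_k}{z-y}=k\|z-y\|_{2\to2}.\qedhere
\]
\end{proof}

\subsection{Convergence on compatible closed sets}\label{subsec:convergence}

Compatibility excludes ascent. If the norm is differentiable, it excludes
stalling as well, even at singular points of $C$. The next theorem extends the
B-stationarity guarantee for PGD of Olikier and Waldspurger \cite{ow} to
non-Euclidean directions. As in \cite{ow} and \cite[Theorem~4.9]{yl}, the proof
establishes a uniform decrease near a nonstationary point.

\begin{theorem}[B-stationarity without a fallback]\label{thm:bstat}
Let $\|\cdot\|$ be a norm on a Euclidean space $\E$ that is differentiable away
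from $0$. Let $C$ be compatible with it, and let $f$ be $C^1$. Then every line
search in Algorithm~\ref{alg:plmo} terminates. The algorithm either returns a
B-stationary point or generates a sequence all of whose accumulation points are
B-stationary.
\end{theorem}

\begin{proof}
Let $\bar x\in C$ be a point that is not B-stationary. Put
$\bar g:=\nabla f(\bar x)\ne0$ and take any $\bar s\in\LMO(\bar g)$.

\emph{Step 1: A lower bound for $\Gamma$.} There is $v\in T_C(\bar x)$ with
$\ip{\bar g}{v}<0$. We have $\|\bar s\|=1$, and $-\bar g/\|\bar g\|_*$ is a
subgradient of the norm at $\bar s$, hence its gradient. After scaling $v$, we
therefore have $\|\bar s-v\|<1-\gamma$ for some $\gamma>0$. By the definition of
$T_C(\bar x)$, there are arbitrarily small $\tau>0$ with
$\Gamma(\bar x,\bar s,\tau)>\gamma\tau$.

The distance function is $1$-Lipschitz in $\|\cdot\|$. Thus $\Gamma$ is
continuous, and it is nondecreasing in $\alpha$ when $\|s\|\le1$. Rounding
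$\tau$ up to the grid $(\bar\alpha\beta^j)_{j\ge0}$ gives arbitrarily small grid
points $\hat\alpha$ with
\[
  \|\bar g\|_*\,\Gamma(\bar x,\bar s,\hat\alpha)>\eta\hat\alpha,
  \qquad\eta:=\beta\gamma\|\bar g\|_*.
\]
Fix one that is so small that
$\|\nabla f(z)-\nabla f(z')\|_*\le(1-\kappa)\eta/2$ whenever $z$ and $z'$ are
within $\|\cdot\|$-distance $3\hat\alpha$ of $\bar x$.

\emph{Step 2: Uniform decrease.} Let $x\in C$, $g:=\nabla f(x)$, and
$s\in\LMO(g)$. If $(x,s)$ is close enough to $(\bar x,\bar s)$, then
$\|x-\bar x\|\le\hat\alpha$ and
$\|g\|_*\Gamma(x,s,\hat\alpha)\ge\eta\hat\alpha$.
Proposition~\ref{prop:descent} and the monotonicity of $\Gamma$ give
\begin{equation}\label{eq:uniform}
  \ip{g}{y-x}\le-\eta\hat\alpha\qquad
  \text{for all }\alpha\ge\hat\alpha\text{ and }y\in P_C(x+\alpha s).
\end{equation}
For $\alpha=\hat\alpha$ we also have $\|y-x\|\le2\hat\alpha$, and hence
\[
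  f(y)-f(x)\le\ip{g}{y-x}+(1-\kappa)\eta\hat\alpha\le\kappa\ip{g}{y-x}.
\]
So the line search at $(x,s)$ stops with some $\alpha\ge\hat\alpha$. By
\eqref{eq:uniform}, it decreases $f$ by at least $\kappa\eta\hat\alpha$.

\emph{Step 3: Conclusion.} Taking $(\bar x,\bar s)=(x_t,s_t)$ shows that every
line search terminates and that $f(x_t)$ decreases. Suppose that a subsequence
converges to a point $\bar x$ that is not B-stationary. Along a further
subsequence, $s_t$ converges to some $\bar s\in\LMO(\nabla f(\bar x))$. By
Step~2, $f$ decreases by a fixed positive amount infinitely often. This
contradicts $f(x_t)\downarrow f(\bar x)$.
\end{proof}

\section{Compatibility of common constraints}\label{sec:examples}

We apply the results to several standard constraints, and then show that some
of the hypotheses cannot be dropped.

\begin{example}[Frobenius sphere and unit columns]
A translated orbit $X_0+\Orb(Y)$ has centroid $X_0$. The Frobenius sphere and
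the manifold of matrices with unit columns are symmetric about $0$ and contain
matrices of different ranks. Hence neither is a translated orbit. For $m\ge3$,
Corollary~\ref{cor:failure} applies to both, so no unitarily invariant norm
other than a multiple of $\|\cdot\|_F$ makes \eqref{eq:step} work for all
objectives. Special objectives can behave better. If $f$ is scale-invariant, its
gradient is tangent to the sphere, and \eqref{eq:step} coincides with MCSD.
\end{example}

\begin{example}[Stiefel, low-rank, spectral-norm, and sparsity constraints]
\label{ex:good}
Let $Z=U\Diag(\sigma)V^\top$ be an SVD. A symmetric gauge is nondecreasing in
the absolute values of the entries. By Mirsky's inequality,
$U\Diag(b)V^\top$ is therefore a nearest point to $Z$, in every unitarily
invariant norm, in each of the following cases:
\begin{itemize}
\item for $\mathrm{St}(m,n)$, take $b=(1,\ldots,1)$;
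\item for $\{X:\operatorname{rank}X\le r\}$, take
$b=(\sigma_1,\ldots,\sigma_r,0,\ldots,0)$;
\item for $\{X:\|X\|_{2\to2}=R\}$, take $b_1=R$ and $b_k=\min\{\sigma_k,R\}$ for
$k\ge2$.
\end{itemize}
These three sets are thus compatible with all such norms. Likewise, keeping the
$r$ entries of largest magnitude shows that $\{x\in\R^n:\|x\|_0\le r\}$ is
compatible with every symmetric gauge. Theorem~\ref{thm:bstat} applies in
particular to the Schatten $p$-norms and the $\ell_p$-norms with $1<p<\infty$.
\end{example}

\begin{example}[Perturbed and exact Muon]\label{ex:muon}
For $\varepsilon>0$, consider the unitarily invariant norm whose dual is
$\|\cdot\|_{\rm nuc}+\varepsilon\|\cdot\|_F$. The dual is strictly convex, so
the norm is differentiable away from $0$. With $G_t:=\nabla f(X_t)$, one choice
of LMO output gives
\[
  X_{t+1}\in P_C\Bigl(X_t-\alpha_t\Bigl(\msign(G_t)
  +\varepsilon\frac{G_t}{\|G_t\|_F}\Bigr)\Bigr).
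\]
With the line search of Algorithm~\ref{alg:plmo}, every accumulation point is
B-stationary on all translated orbits and on the three matrix sets of
Example~\ref{ex:good}. Each trial requires a full projection, which can cost
more than a smooth-branch trial of the hybrid method in \cite{yl}.

For $\varepsilon=0$, the step can stall on every orbit other than $\{0\}$. Let
$Y=\Diag(c)$ with $c_1>0$. For $\zeta\in\{-1,1\}$, obtain $G$ from
$\Diag(1,\ldots,1)$ by replacing its leading $2\times2$ block with
$\bigl(\begin{smallmatrix}2&1\\ \zeta&2\zeta\end{smallmatrix}\bigr)$. Then
$\msign(G)=\Diag(1,\zeta,1,\ldots,1)$ is normal to $\Orb(Y)$ at $Y$, so all
small steps fix $Y$. However, the tangent vector
$(e_2e_1^\top-e_1e_2^\top)Y$ has inner product $\zeta c_1-c_2$ with $G$, and
this is nonzero for some $\zeta$. By Theorem~\ref{thm:main}, when $m\ge3$, exact
projected Muon therefore either ascends or stalls at a nonstationary point of
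some linear objective on \emph{every} compact connected $C^2$ manifold of
positive dimension.
\end{example}

\begin{example}[The $2\times2$ exception]\label{ex:two}
Write $\R^{2\times2}=\E_+\oplus\E_-$, where the orthogonal planes $\E_+$ and
$\E_-$ consist of the multiples of rotations and of reflections. For
$X_\pm\in\E_\pm$,
\[
  \|X_++X_-\|_{2\to2}=(\|X_+\|_F+\|X_-\|_F)/\sqrt2.
\]
Hence the sum of any two smooth simple closed curves in $\E_+$ and $\E_-$ is a
torus compatible with the spectral norm. It is a translated orbit only if both
curves are circles. The hypothesis $m\ge3$ in Theorem~\ref{thm:main} is
therefore necessary.
\end{example}

\begin{example}[A ball with an off-center hole]
Let $X_1\ne0$ and $r>0$ satisfy $\|X_1\|_{2\to2}+r<1$, and set
\[
  C:=\{X:\|X\|_{2\to2}\le1,\ \|X-X_1\|_{2\to2}\ge r\}.
\]
Outside the unit ball, clipping the singular values gives a nearest point of $C$
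in both the Frobenius and the spectral norm. Inside the hole, so does raising
$\sigma_1(X-X_1)$ to $r$. Thus $C$ is compatible with the spectral norm,
although no translate of it is $\K$-invariant. The symmetry of $\conv C$ in
Theorem~\ref{thm:convex} need not extend to $C$.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

For non-Euclidean unitarily invariant norms, and apart from the size
$2\times2$, translated singular-value orbits are the only compact connected
manifolds on which an ambient-gradient LMO followed by projection never ascends.
On these orbits, and on the usual low-rank and spectral-norm constraints, a
differentiable norm suffices for B-stationarity. On the other compact manifolds,
a modification such as the Riemannian gradient in MCSD is necessary.

Three questions are not settled here. First, we have not classified noncompact
compatible sets, which include the determinantal varieties and the orthogonal
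complements of contractive subspaces. Our argument needs a nondegenerate critical
point of a height function, and cones of positive dimension have none away from
the vertex. Second, Theorem~\ref{thm:convex} covers only the spectral norm.
Third, it would be useful to know whether a manifold on which the ascent is
uniformly small must be close to a translated orbit.

\end{document}
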